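# A Sharp Out-of-Sample Correction for the PCA Compression Loss under Fourth Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential procedures for principal component analysis (PCA) measure the cost of compression by the residual variance of the sample on which the components were fitted. We determine how much larger the residual variance of a new observation can be. Suppose the observations are i.i.d. and every linear projection has kurtosis at most $h$, where $h\ge3$. For $k$ components fitted to $n$ observations, the in-sample residual is, with high probability, at least
$$\Big(1-\sqrt{hk/(3n)}\Big)_+^2-O\big(k^{1/3}/\sqrt n\big)$$
times the out-of-sample residual. The bound holds in every dimension and for every nonsingular covariance matrix, with no eigengap. Its leading term is attained as $k\to\infty$. When the scores are independent, $h/3$ can be replaced by one. The proof reduces the problem to dimension $k+1$ and establishes a sharp lower bound for the least eigenvalue of a sample covariance matrix under the kurtosis condition alone. Given $h$, the result yields a stopping rule that guarantees a prescribed explained variance on new data. The constant in this rule is optimal in the limit where the explained-variance threshold tends to one.

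## 1. Introduction

PCA is commonly run by retaining the smallest number $\hat k_n$ of components that explain a fraction $\eta$ of the sample variance. Sarkar, Rayapolu and Chattopadhyay (2026) combine this rule with a three-stage sampling design. Their loss charges for the number of observations and for the residual variance $V_n(\hat k_n)$ of the sample.

That residual is computed from the data that selected the components, so it is optimistic. The optimism vanishes in their theory, because their threshold-gap assumption keeps the retained dimension bounded. Their application has $\eta=0.9$, about 20,000 variables and recommended sample sizes below 200, and there $\hat k_n/n$ need not be small. This raises a question. *When sampling stops with residual $V_n(\hat k_n)$, by what factor can the compression lose more on the next observation?*

Several lines of work bear on this question. The first compares empirical and population reconstruction errors for bounded observations (Shawe-Taylor et al., 2005; Blanchard et al., 2007). Later results compare the population error with its minimum, either for sub-Gaussian data (Reiß and Wahl, 2020; Milbradt and Wahl, 2020) or under fourth moments and an eigengap (El Hanchi et al., 2025). Ledoit and Wolf (2015) estimate out-of-sample explained variance from the whole sample spectrum, assuming independent scores and a dimension proportional to $n$. We ask instead what follows from the residual, $k$ and $n$ alone.

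The closest results are the projection-cost preserving sketches of Cohen et al. (2015) and Cohen, Nelson and Woodruff (2016). For independent sub-Gaussian scores, they show that the two residuals agree within a factor $1\pm C\sqrt{k/n}$. The constant is not sharp, and the conclusion requires $k/n$ to be small.

A third line concerns the least eigenvalue of an isotropic sample covariance matrix in dimension $d$. Its limit is $(1-\sqrt{d/n})^2$ for i.i.d. entries (Bai and Yin, 1993). This lower bound extends to vectors whose projections have concentrated norms (Chafaï and Tikhomirov, 2018). Under a kurtosis bound alone, estimates of the form $1-C\sqrt{hd/n}$ are known (Yaskov, 2014; Oliveira, 2016; Tropp, 2025).

For i.i.d. data with kurtosis at most $h\ge3$ in every direction, we show that the worst-case ratio of the out-of-sample to the in-sample residual is asymptotically
$$\Big(1-\sqrt{hk/(3n)}\Big)^{-2},\qquad k\to\infty,\quad \limsup\frac{hk}{3n}<1 .$$
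Theorem 1 gives the finite-sample bound, and Theorem 2 shows that it is attained. Theorem 3 turns it into a guarantee for a sampling rule that can be appended to the three-stage procedure.

Two lemmas carry the argument. Lemma 1 reduces an arbitrary covariance matrix to the identity in dimension $k+1$, with no loss in the leading term. Lemma 2 gives the sharp least-eigenvalue bound under the kurtosis condition, which appears to be new.

Section 2 sets out the framework and the two lemmas. Section 3 describes the sampling rule, and Section 4 states the main results. Section 5 concludes. Proofs are in Appendices A and B.

### 1.1 Notation and definitions

We write $a_+=\max(a,0)$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For a random matrix, $\|M\|_{L^2}=(\mathbb E\|M\|_F^2)^{1/2}$. A random vector $x$ is isotropic if $\mathbb Exx^\top=I$. All projections are orthogonal. The constant $C$ depends only on $h$ and may change between occurrences.

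## 2. Statistical Framework and Out-of-Sample Benchmark

### 2.1 Statistical setup and PCA targets

Let $X,X_1,X_2,\dots$ be i.i.d. mean-zero vectors in $\mathbb R^p$ with nonsingular covariance matrix $\Sigma_0$. Put $S_n=n^{-1}\sum_{i\le n}X_iX_i^\top$. Let $P_n^k$ and $P_0^k$ project onto $k$ leading eigenvectors of $S_n$ and $\Sigma_0$, with ties broken arbitrarily. Define
$$V_n(k)=\operatorname{tr}[(I-P_n^k)S_n],\qquad U_n(k)=\operatorname{tr}[(I-P_n^k)\Sigma_0],\qquad \xi(k)=\operatorname{tr}[(I-P_0^k)\Sigma_0].$$
Thus $V_n(k)$ is the in-sample residual, $U_n(k)$ is the mean squared error in compressing a new observation, and $\xi(k)\le U_n(k)$ is the smallest possible error. For $\eta\in(0,1)$, let
$$\hat k_n=\min\{k\ge1:V_n(k)\le(1-\eta)\operatorname{tr}S_n\},\qquad k_0(\eta)=\min\{k\ge1:\xi(k)\le(1-\eta)\operatorname{tr}\Sigma_0\}.$$

For $1\le k<p$ we study
$$\Lambda_{n,k}=\inf_{\operatorname{rank}P=k}\frac{\operatorname{tr}[(I-P)S_n]}{\operatorname{tr}[(I-P)\Sigma_0]},$$
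where the infimum is over projections. It satisfies
$$V_n(k)\ge\Lambda_{n,k}\,U_n(k)\ge\Lambda_{n,k}\,\xi(k).\tag{2.1}$$

### 2.2 Regularity conditions

The first condition is assumed throughout. The second is optional.

**(K)** For some $h\ge3$ and all $u\in\mathbb R^p$, $\ \mathbb E\langle X,u\rangle^4\le h\,(u^\top\Sigma_0u)^2$.

**(I)** With $Y=\Sigma_0^{-1/2}X$, $\ \operatorname{Var}(Y^\top AY)\le h\operatorname{tr}A^2$ for all symmetric $A$.

We set
$$\beta=h/3\ \text{ under (K)},\qquad \beta=1\ \text{ under (K) and (I)}.$$

Condition (K) follows from the sub-Gaussian assumption of Sarkar et al. (2026), and it also allows heavy tails. For example, a multivariate $t$ law with $\nu>4$ degrees of freedom has $h/3=(\nu-2)/(\nu-4)$. Condition (I) follows from (K) if the coordinates of $Y$ in some orthonormal basis, called scores, are independent. Indeed, the variance in (I) is then at most $\max(2,h-1)\operatorname{tr}A^2$.

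### 2.3 Reduction to dimension $k+1$

Let $G$ be a $p\times(k+1)$ standard Gaussian matrix, independent of the data. Write $\mathbb E_G$ for expectation over $G$ alone, and put
$$\lambda_G=\min_{0\ne v\in\operatorname{range}G}\frac{v^\top S_nv}{v^\top\Sigma_0v}.$$

**Lemma 1.** *For every projection $P$ of rank $k<p$ there is a function $w_P(G)\ge0$ with $\mathbb E_Gw_P=1$ and $\mathbb E_Gw_P^2\le3$ such that, for every sample,*
$$\frac{\operatorname{tr}[(I-P)S_n]}{\operatorname{tr}[(I-P)\Sigma_0]}\ge\mathbb E_G[w_P\lambda_G].$$

This is an averaging argument of Crofton type. A random subspace of dimension $k+1$ meets the kernel of $P$ in a uniformly distributed line. The same random subspace serves for every $P$, so no union bound is needed.

Given $G$, the variable $\lambda_G$ is the least eigenvalue of an isotropic sample covariance matrix in dimension $k+1$. The next lemma controls it.

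**Lemma 2.** *Let $x_1,\dots,x_n$ be i.i.d. isotropic vectors in $\mathbb R^d$ satisfying (K), and let $\lambda$ be the least eigenvalue of $n^{-1}\sum_ix_ix_i^\top$. With $\beta$ as above,*
$$\mathbb E\lambda\ge\Big(1-\sqrt{\beta d/n}\Big)_+^2-\frac{Cd^{1/3}}{\sqrt n},\qquad\operatorname{Var}\lambda\le\frac hn .$$

Both lemmas are proved in Appendix B.

## 3. A Corrected Sampling Procedure

Suppose the rule is run at threshold $\eta$, and a fraction $\eta'\in(0,\eta)$ must be explained on new data. Solving $(1-\eta)(1-\sqrt{\beta\kappa})^{-2}=1-\eta'$ for the ratio $\kappa=k/n$ gives
$$\kappa_*=\frac1\beta\left(1-\sqrt{\frac{1-\eta}{1-\eta'}}\right)^{2}.\tag{3.1}$$
For $\eta=0.9$ and $\eta'=0.8$, this is about $11.7\beta$ observations per retained component.

**Algorithm 1.** Fix $\kappa>0$ and a pilot size $m$.

1. Start with any sample size $n=n_1\ge m$. It may depend on the data; for example, it may be the final size $N_T$ of the three-stage procedure.
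2. While $\hat k_n>\kappa n$, enlarge the sample to size $\lceil\hat k_n/\kappa\rceil$, call this size $n$, and recompute $\hat k_n$.
3. Return $N=n$ and the projection $P_N^{\hat k_N}$.

The algorithm terminates, because $n$ increases at every step and $\hat k_n\le p$.

## 4. Sharp Bounds for the Compression Loss

### 4.1 The finite-sample bound

**Theorem 1.** *Assume (K). For all $n\ge1$, $1\le k<p$ and $t>0$, with probability at least $1-e^{-t}$,*
$$\Lambda_{n,k}\ge\ell(n,k,t):=\left[\Big(1-\sqrt{\beta k/n}\Big)_+^2-C\,\frac{k^{1/3}+\sqrt t}{\sqrt n}\right]_+ .\tag{4.1}$$
*If $X$ is Gaussian, one may instead take*
$$\ell(n,k,t)=\left(1-\frac{\sqrt{k+1}+\sqrt2+\sqrt{2t}}{\sqrt n}\right)_+^2.\tag{4.2}$$

Neither bound involves $p$ or the spectrum. The failure probability is exponentially small even though only four moments are assumed.

The bound also holds at data-dependent values of $n$ and $k$. Since $\ell=0$ for $k>n$, and $\sum_n n\cdot\alpha/(2n^3)<\alpha$, a union bound and (2.1) give the following.

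**Corollary 1.** *Assume (K) and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, simultaneously for all $n\ge 1$ and $1\le k\le p$,*
$$\ell\big(n,k,\log(2n^3/\alpha)\big)\,U_n(k)\le V_n(k).$$
*In particular, this holds at $n=N_T$ and $k=\hat k_{N_T}$.*

### 4.2 Optimality

The extremal law is a Gaussian with an atom at zero:
$$X=\sqrt\beta\,\zeta g,\qquad g\sim N(0,I_p),\qquad\zeta\sim\operatorname{Bernoulli}(1/\beta),\tag{4.3}$$
with $\zeta$ and $g$ independent. This law is sub-Gaussian, has $\Sigma_0=I_p$, and has kurtosis $3\beta\le h$ in every direction. For $\beta=1$ it is Gaussian and satisfies (I).

**Theorem 2.** *Let $X$ follow (4.3).*

*(a) If $p=k+1$, $k\le n$ and $k\to\infty$, then*
$$\frac{V_n(k)}{U_n(k)}=\frac{V_n(k)}{\xi(k)}=\Big(1-\sqrt{\beta k/n}\Big)_+^2+o_P\Big(\sqrt{k/n}\Big).$$

*(b) Fix $\eta$, and let $p\to\infty$ with $\beta p/n\to y\in(0,1)$. There is $\gamma=\gamma(\eta,y)\in(0,1)$ such that, in probability,*
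$$\frac{\hat k_n}p\to\gamma,\qquad\frac{V_n(\hat k_n)}{\operatorname{tr}\Sigma_0}\to1-\eta,\qquad\frac{U_n(\hat k_n)}{\operatorname{tr}\Sigma_0}\to1-\gamma .$$
*As $\eta\uparrow1$, we have $\gamma\to1$ and $(1-\eta)/(1-\gamma)\to(1-\sqrt y)^2$.*

Part (a) shows that the leading term of (4.1) is exact for every $h\ge3$, both when $k/n\to0$ and when $k$ is proportional to $n$. It also identifies $n=\beta k$ as the critical sample size. At or below that size, the in-sample residual can be a vanishing fraction of the true one. Part (b) shows that the explained-variance rule itself approaches the bound when $\eta$ is close to one.

### 4.3 Guarantees for the procedure

**Theorem 3.** *Assume (K), let $0<\eta'<\eta<1$, and let $N$ be the output of Algorithm 1.*

*(a) If $\kappa<\kappa_*$, there is $C'=C'(h,\beta,\eta,\eta',\kappa)$ such that*
$$\mathbb P\Big(\operatorname{tr}\big(P_N^{\hat k_N}\Sigma_0\big)\ge\eta'\operatorname{tr}\Sigma_0\Big)\ge1-C'/m .$$

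*(b) For $0<\epsilon<1-\eta$, with probability at least $1-h/(m\epsilon^2)$,*
$$N\le\max\big\{n_1,\lceil k_0(\eta+\epsilon)/\kappa\rceil\big\}.$$

*(c) Fix the ratio $(1-\eta)/(1-\eta')$, and hence $\kappa_*$, and let $\kappa_*<\kappa<1/\beta$. For all $\eta$ sufficiently close to one, the probability in (a) tends to zero as $m\to\infty$ under (4.3) with $p=\lfloor\kappa m\rfloor$ and $n_1=m$.*

The threshold-gap assumption of Sarkar et al. (2026), with gap $g_0$, gives $k_0(\eta+g_0)=k_0(\eta)\le1/(2g_0)$. By part (b), Algorithm 1 then adds no observations to $N_T$, with probability tending to one as $m\to\infty$. Part (a) remains valid when that assumption fails.

### 4.4 Comparison with earlier bounds

For small $k/n$ and large $k$, the bound (4.1) reads $1-(2+o(1))\sqrt{\beta k/n}$. It therefore gives the optimal constant in the lower half of projection-cost preservation. It also covers every limiting ratio $k/n<1/\beta$, and it requires neither independent scores nor sub-Gaussian tails.

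Taking $p=k+1$ and $\Sigma_0=I$ in Theorem 1 gives a least-eigenvalue bound $1-(2/\sqrt3+o(1))\sqrt{hp/n}$ as $p\to\infty$ and $p/n\to0$. This improves the constants of Yaskov (2014), Oliveira (2016) and Tropp (2025), and Theorem 2 shows that $2/\sqrt3$ is optimal. For $\beta=1$, the asymptotic form of Lemma 2 is covered by Chafaï and Tikhomirov (2018).

For elliptical laws in fixed dimension, the factor $h/3$ is the classical kurtosis correction (Muirhead and Waternaux, 1980). Here the same factor governs the worst case over all laws satisfying (K), in any dimension.

## 5. Concluding Remarks and Future Directions

Under a kurtosis bound $h$, the worst-case optimism of the PCA compression loss is asymptotically that of a white Gaussian sample of size $3n/h$ in dimension $k+1$. No covariance structure makes it worse.

Three limitations remain.

- For a fixed $\eta<1$, our bound for the explained-variance rule is valid, but we have not determined the exact worst case. Optimality for that rule is proved only as $\eta\uparrow1$.
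- Algorithm 1 requires an upper bound on $\beta$.
- Outside the Gaussian case, we have not optimized the remainder in (4.1).

Lemma 1 uses no assumption on the sample. It can therefore also be combined with least-eigenvalue bounds for dependent observations.

## Appendix A. Proofs of the Main Results

We use two consequences of (K). For an isotropic $x$ and a positive semidefinite $A$,
$$\mathbb E(x^\top Ax)^2\le h(\operatorname{tr}A)^2,\tag{A.1}$$
$$\mathbb E(x^\top Ax)^2\le\frac h3\big\{(\operatorname{tr}A)^2+2\operatorname{tr}A^2\big\}.\tag{A.2}$$
The first follows by diagonalizing $A$ and applying Minkowski's inequality. For the second, take $g\sim N(0,A)$ independent of $x$. Then $3\,\mathbb E(x^\top Ax)^2=\mathbb E\langle x,g\rangle^4\le h\,\mathbb E\|g\|^4$.

### A.1 Proof of Theorem 1

Put $d=k+1$. Given $G$, choose a $p\times d$ matrix $T$ with the same range as $G$ and with $T^\top\Sigma_0T=I$. The vectors $x_i=T^\top X_i$ are isotropic and satisfy (K). They satisfy (I) whenever $X$ does, because $\Sigma_0^{1/2}T$ is an isometry. Moreover, $\lambda_G$ is the least eigenvalue of their sample covariance matrix.

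Let $\bar\lambda$ be the lower bound for the mean in Lemma 2. That lemma gives
$$\mathbb E\big[(\bar\lambda-\lambda_G)_+^2\mid G\big]\le h/n.$$
By Lemma 1 and the Cauchy–Schwarz inequality,
$$\Lambda_{n,k}\ge\bar\lambda-\sqrt3\,\big\{\mathbb E_G(\bar\lambda-\lambda_G)_+^2\big\}^{1/2}.$$
Taking expectations and replacing $d$ by $k$ yields
$$\mathbb E\Lambda_{n,k}\ge\bar\lambda-\sqrt{3h/n}\ge\Big(1-\sqrt{\beta k/n}\Big)_+^2-\frac{Ck^{1/3}}{\sqrt n}.\tag{A.3}$$

For the deviation we use the inequality of Bousquet (2002). Let $\mathcal F$ be a countable class of centered functions that are bounded above by one and have variance at most $\sigma^2$. Then $Z=\sup_{f\in\mathcal F}\sum_{i\le n}f(X_i)$ satisfies
$$\mathbb P\Big(Z\ge\mathbb EZ+\sqrt{2t(n\sigma^2+2\mathbb EZ)}+t/3\Big)\le e^{-t}.$$

Apply this to
$$f_P(X)=1-\frac{\|(I-P)X\|^2}{\operatorname{tr}[(I-P)\Sigma_0]},$$
with $P$ in a countable dense set of rank-$k$ projections. Then $Z=n(1-\Lambda_{n,k})\le n$, and (A.1) allows $\sigma^2=h-1$. Together with (A.3), this proves (4.1) for $t\le n$. For $t>n$ the claim is trivial, provided $C\ge1$.

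Now let $X$ be Gaussian. We may assume $n\ge d$, since (4.2) is otherwise zero. Given $G$, the variable $s_G=\sqrt{n\lambda_G}$ is the least singular value of an $n\times d$ standard Gaussian matrix. Its mean is at least $\sqrt n-\sqrt d$ by Gordon's inequality (see Davidson and Szarek, 2001). Its variance is at most one by the Gaussian Poincaré inequality. Its law does not depend on $G$.

The weight $w_P$ has mean one and variance at most two. Lemma 1, Jensen's inequality and the Cauchy–Schwarz inequality therefore give
$$\sqrt{n\Lambda_{n,k}}\ge\inf_P\mathbb E_G[w_Ps_G]\ge\mathbb E_Gs_G-\sqrt{2\operatorname{Var}_Gs_G}.$$
Since $\mathbb E\operatorname{Var}_Gs_G\le\operatorname{Var}s_G\le1$, we obtain $\mathbb E\sqrt{n\Lambda_{n,k}}\ge\sqrt n-\sqrt d-\sqrt2$.

Finally, write the data matrix as $Z_0\Sigma_0^{1/2}$, with $Z_0$ standard Gaussian. Then
$$\sqrt{n\Lambda_{n,k}}=\inf_P\frac{\|Z_0\Sigma_0^{1/2}(I-P)\|_F}{\|\Sigma_0^{1/2}(I-P)\|_F}$$
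is a 1-Lipschitz function of $Z_0$. Gaussian concentration gives (4.2). ∎

### A.2 Proof of Theorem 2

Let $n'$ be the number of nonzero observations, so that $n'=n/\beta+O_P(\sqrt n)$. Given $n'$, we have $S_n=(\beta/n)W$, where $W$ is a white Wishart matrix with $n'$ degrees of freedom.

**(a)** Here $U_n(k)=\xi(k)=1$ and $V_n(k)=\lambda_{\min}(S_n)$. The lower bound follows from Theorem 1. For the upper bound, it suffices to show that
$$\lambda_{\min}(W)\le\big(\sqrt{n'}-\sqrt p\big)_+^2+o_P\big(\sqrt{np}\big).$$
By passing to subsequences, assume that $\beta p/n\to y$.

If $y>0$, the spectral distribution of $W/n'$ converges to the Marchenko–Pastur law (Marchenko and Pastur, 1967). Its support has left endpoint $(1-\sqrt y)_+^2$, which gives the claim.

If $y=0$, the spectral distribution of $(W-n'I)/\sqrt{n'p}$ converges to the semicircle law on $[-2,2]$ (Bai and Yin, 1988). This again gives the claim.

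**(b)** The spectral distribution of $S_n$ converges in probability to the Marchenko–Pastur law with ratio $y$, and $\operatorname{tr}S_n/p\to1$. The quantile function $q$ of this law is continuous and positive on $[0,1]$, with $q(0)=(1-\sqrt y)^2$ and $\int_0^1q=1$.

For $0<s<1$, the sum of the smallest $\lfloor sp\rfloor$ eigenvalues, divided by $p$, converges to $\int_0^sq$. Define $\gamma$ by
$$\int_0^{1-\gamma}q(s)\,ds=1-\eta .$$
Since the integral is continuous and strictly increasing in its upper limit, $\hat k_n/p\to\gamma$ and $V_n(\hat k_n)/p\to1-\eta$. Also $U_n(\hat k_n)=p-\hat k_n$. As $\eta\uparrow1$, we have $\gamma\to1$, and the average $(1-\eta)/(1-\gamma)$ of $q$ over $[0,1-\gamma]$ tends to $q(0)$. ∎

### A.3 Proof of Theorem 3

Sample means of i.i.d. variables form a reverse martingale. Doob's inequality therefore gives
$$\mathbb P\Big(\sup_{n\ge m}|\bar Y_n-\mathbb EY_1|\ge a\Big)\le\frac{\operatorname{Var}Y_1}{ma^2}.\tag{A.4}$$
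Rescale the data so that $\operatorname{tr}\Sigma_0=1$. Then $\mathbb E\|X\|^4\le h$ by (A.1).

**(a)** Since $\kappa<\kappa_*$, we can choose $a>0$ such that
$$(1+a)(1-\eta)\le(1-\eta')\big\{(1-\sqrt{\beta\kappa})^2-a\big\}.$$
Apply Theorem 1 with $t=cn$ for a sufficiently small $c>0$, and take a union bound. For large $m$, outside an event of probability at most $\sum_{n\ge m}ne^{-cn}$,
$$\Lambda_{n,k}\ge(1-\sqrt{\beta\kappa})^2-a\qquad\text{for all }n\ge m\text{ and }1\le k\le\min(\kappa n,p-1).$$
By (A.4), outside a further event of probability at most $h/(ma^2)$, we have $\operatorname{tr}S_n\le1+a$ for all $n\ge m$.

At termination, $\hat k_N\le\kappa N$ and $V_N(\hat k_N)\le(1-\eta)\operatorname{tr}S_N$. Outside the two exceptional events, (2.1) therefore gives $U_N(\hat k_N)\le1-\eta'$. The case $\hat k_N=p$ is trivial, and small $m$ is covered by enlarging $C'$.

**(b)** Put $k_+=k_0(\eta+\epsilon)$ and $Y_i=\|P_0^{k_+}X_i\|^2-\eta\|X_i\|^2$. Then $\mathbb EY_i\ge\epsilon$ and $\operatorname{Var}Y_i\le h$. By (A.4), with the stated probability, $\bar Y_n>0$ for all $n\ge m$.

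On this event, $\operatorname{tr}(P_0^{k_+}S_n)>\eta\operatorname{tr}S_n$, so $\hat k_n\le k_+$ for all $n\ge m$. Step 2 therefore never requests a sample size larger than $\lceil k_+/\kappa\rceil$.

**(c)** Since $\hat k_m\le p\le\kappa m$, the algorithm stops at $N=m$. Apply Theorem 2(b) with $y=\beta\kappa$. The inequality $\kappa>\kappa_*$ gives $(1-\sqrt y)^2<(1-\eta)/(1-\eta')$. Hence $\gamma<\eta'$ for all $\eta$ close to one. The explained fraction on new data converges to $\gamma$. ∎

## Appendix B. Proofs of the Supporting Lemmas

### B.1 Proof of Lemma 1

The matrix $PG$ has rank at most $k$ and has $k+1$ columns. Choose a unit vector $a$ in its kernel, as a measurable function of $PG$.

The matrix $(I-P)G$ is independent of $PG$. Therefore
$$v=Ga=(I-P)Ga$$
has law $N(0,I-P)$ and lies in the range of $G$. It follows that
$$\operatorname{tr}[(I-P)S_n]=\mathbb E_G[v^\top S_nv]\ge\mathbb E_G[\lambda_G\,v^\top\Sigma_0v].$$
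Take $w_P=v^\top\Sigma_0v/\operatorname{tr}[(I-P)\Sigma_0]$. This is a convex combination of $\chi_1^2$ variables, so it has mean one and second moment at most three. ∎

### B.2 A stable substitute for the least eigenvector

We use the barrier of Batson, Spielman and Srivastava (2012), in the regularized form of Allen-Zhu, Liao and Orecchia (2015). Barriers were applied to covariance estimation by Srivastava and Vershynin (2013). Our proof uses the barrier in a leave-one-out calculation rather than tracking it through the sample.

Fix $\tau>0$. For a symmetric $d\times d$ matrix $W$, define
$$B(W)=\tau(W-uI)^{-1},$$
where $u<\lambda_{\min}(W)$ is the unique number for which $\|B(W)\|_F=1$.

**Lemma 3.** *For every symmetric $W$ and every $x\in\mathbb R^d$,*
$$\lambda_{\min}(W)\ge\operatorname{tr}\big(B(W)^2W\big)-\tau\sqrt d,\tag{B.1}$$
$$\|B(W+xx^\top)-B(W)\|_F\le\frac2\tau\|B(W)x\|^2.\tag{B.2}$$

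*Proof.* We have $\operatorname{tr}(B^2W)=u+\tau\operatorname{tr}B$ and $\operatorname{tr}B\le\sqrt d$. This gives (B.1).

For (B.2), let $B=B(W+sxx^\top)$ with $0\le s\le1$. By the implicit function theorem, $u$ and $B$ are smooth in $s$. Differentiating the resolvent and the constraint $\operatorname{tr}B^2=1$ gives
$$\tau\dot B=\dot uB^2-Bxx^\top B,\qquad\dot u=\frac{x^\top B^3x}{\operatorname{tr}B^3}.$$
The matrix $B$ is positive definite, so
$$x^\top B^3x\le\|B\|\,\|Bx\|^2,\qquad x^\top B^3x\le\|B\|^2x^\top Bx,\qquad\operatorname{tr}B^4\le\|B\|\operatorname{tr}B^3,\qquad\|B\|^3\le\operatorname{tr}B^3.$$
The first, third and fourth inequalities give $\|\dot uB^2\|_F\le\|Bx\|^2$. Hence $\tau\|\dot B\|_F\le2\|Bx\|^2$.

The first, second and fourth give
$$\frac\tau2\frac{d}{ds}\|Bx\|^2=\frac{(x^\top B^3x)^2}{\operatorname{tr}B^3}-\|Bx\|^2\,x^\top Bx\le0 .$$
Thus $\|Bx\|$ is largest at $s=0$, and integration over $s$ proves (B.2). ∎

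### B.3 Proof of Lemma 2

Let $W=\sum_ix_ix_i^\top$ and $W_i=W-x_ix_i^\top$.

**Variance.** Let $v_i$ be a unit eigenvector for the least eigenvalue of $W_i$, chosen independently of $x_i$. Then
$$0\le\lambda_{\min}(W)-\lambda_{\min}(W_i)\le\langle x_i,v_i\rangle^2.$$
The Efron–Stein inequality and (K) give $\operatorname{Var}\lambda_{\min}(W)\le nh$, as required.

For the mean, we may assume $n>\beta d$, since the bound is otherwise trivial. Take $\tau=\sqrt n\,d^{-1/6}$ and write
$$B=B(W),\qquad B_i=B(W_i),\qquad Q=\mathbb EB_1^2 .$$
Then $\operatorname{tr}Q=1$. By (B.2) and (A.1),
$$\|B-B_1\|_{L^2}^2\le\varepsilon^2:=\frac{4h}{\tau^2}=\frac{4hd^{1/3}}n.\tag{B.3}$$
The same bound holds for the removal of one observation from a sample of any size, with this value of $\tau$.

**Step 1: comparing in-sample and leave-one-out residuals.** By (B.1) and exchangeability,
$$\mathbb E\lambda\ge\mathbb E\|Bx_1\|^2-d^{1/3}/\sqrt n.\tag{B.4}$$
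Independence and isotropy give $\mathbb E\|B_1x_1\|^2=1$. Put
$$H_i=x_ix_i^\top-I,\qquad M=\sum_iH_iB_i .$$
The Cauchy–Schwarz inequality and exchangeability yield
$$\big(\mathbb E\|Bx_1\|^2\big)^{1/2}\ge\mathbb E\langle Bx_1,B_1x_1\rangle=\mathbb E\langle B,B_1\rangle+\frac1n\mathbb E\langle B,M\rangle\ge1-\frac{\varepsilon^2}2-\frac1n\big|\mathbb E\langle B,M\rangle\big|.\tag{B.5}$$
The last inequality uses (B.3) and $\|B\|_F=\|B_1\|_F=1$.

It now suffices to prove that
$$\big|\mathbb E\langle B,M\rangle\big|\le\sqrt{n\beta d}+C\sqrt n\,d^{1/3}.\tag{B.6}$$
Indeed, (B.6) makes the right side of (B.5) at least $1-\sqrt{\beta d/n}-Cd^{1/3}/\sqrt n$. Since $(b-e)_+^2\ge b^2-2e$ for $b\in[0,1]$ and $e\ge0$, the lemma then follows from (B.4).

**Step 2: the second moment of $M$.** Write $x$ for a copy of $x_1$. We claim that every deterministic projection $\Pi$ of rank $r$ satisfies
$$\|\Pi M\|_{L^2}^2\le n\,\mathbb E\big[\|\Pi x\|^2\,x^\top Qx\big]+16h^2n\sqrt r\,d^{1/3}.\tag{B.7}$$
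The case $r=0$ is trivial, so let $r\ge1$.

Consider first the diagonal terms. Given $B_1$, the matrix $\Pi H_1B_1$ is the centered version of $\Pi x_1x_1^\top B_1$. Hence
$$\mathbb E\|\Pi H_1B_1\|_F^2\le\mathbb E\big[\|\Pi x_1\|^2\|B_1x_1\|^2\big]=\mathbb E\big[\|\Pi x\|^2x^\top Qx\big].$$

For the cross terms, condition on $x_3,\dots,x_n$ and write $x=x_1$, $y=x_2$. Let $W_{12}=W-xx^\top-yy^\top$, and define
$$D(z)=B(W_{12}+zz^\top)-B(W_{12}),\qquad\Gamma=\mathbb ED(y)^2,\qquad\sigma^2=\operatorname{tr}\Gamma .$$
Expectations are conditional until further notice. We have $B_1=B(W_{12})+D(y)$ and $B_2=B(W_{12})+D(x)$. Since $H_1$ and $H_2$ are independent and centered, every term containing $B(W_{12})$ has mean zero. Therefore
$$\begin{aligned}\mathbb E\langle\Pi H_1B_1,\Pi H_2B_2\rangle={}&\mathbb E\big[(x^\top\Pi y)\langle D(y)x,D(x)y\rangle\big]\\&-2\,\mathbb E\langle D(y)x,D(x)\Pi x\rangle+\mathbb E\operatorname{tr}\big(D(y)\Pi D(x)\big).\end{aligned}$$

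In the first term, apply Hölder's inequality in $y$ to the factors $|x^\top\Pi y|$, $\|D(y)x\|$ and $\|D(x)y\|$, with exponents $4,2,4$. By (K) and (A.1), the result is at most
$$h^{1/2}\,\|\Pi x\|\,(x^\top\Gamma x)^{1/2}\,\|D(x)\|_F .$$
Hölder's inequality in $x$, with exponents $4,4,2$, and (A.1) give
$$\mathbb E\big[\|\Pi x\|\,(x^\top\Gamma x)^{1/2}\,\|D(x)\|_F\big]\le h^{1/2}\sqrt r\,\sigma^2.\tag{B.8}$$
The first term is therefore at most $h\sqrt r\,\sigma^2$ in absolute value.

In the second term, the Cauchy–Schwarz inequality in $y$ leads directly to the left side of (B.8). That term is thus at most $2h^{1/2}\sqrt r\,\sigma^2$ in absolute value. The third term is at most $\sigma^2$.

The three terms total at most $4h\sqrt r\,\sigma^2$. Removing the conditioning, we have $\mathbb E\sigma^2\le\varepsilon^2$ by (B.3). There are fewer than $n^2$ cross terms, which proves (B.7).

**Step 3: the case $\beta=1$ under (I).** Since $\operatorname{tr}Q^2\le1$, condition (I) gives
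$$\mathbb E\big[\|x\|^2x^\top Qx\big]=d+\operatorname{Cov}\big(\|x\|^2,x^\top Qx\big)\le d+h\sqrt d .$$
By (B.7) with $\Pi=I$, we obtain $\|M\|_{L^2}^2\le nd+Cnd^{5/6}$. As $\|B\|_F=1$, this implies (B.6).

**Step 4: the case $\beta=h/3$.** If $Q$ has large eigenvalues, then $\|M\|_{L^2}$ may exceed $\sqrt{n\beta d}$ by a constant factor. However, the mass of $B$ in those few directions contributes little to $\mathbb E\langle B,M\rangle$. The following calculation shows that the second effect outweighs the first.

Let $\Pi$ project onto the eigenvectors of $Q$ with eigenvalues greater than $d^{-1/3}$, and put $\alpha=\operatorname{tr}(\Pi Q)$. The rank of $\Pi$ is at most $d^{1/3}$, and
$$\operatorname{tr}Q^2\le\alpha^2+d^{-1/3}.$$
By (B.7), the Cauchy–Schwarz inequality and (A.1),
$$\|\Pi M\|_{L^2}\le C\sqrt n\,d^{1/4}.\tag{B.9}$$
By the Cauchy–Schwarz inequality and (A.2),
$$\mathbb E\big[\|x\|^2x^\top Qx\big]\le\beta\sqrt{d^2+2d}\,\sqrt{1+2\operatorname{tr}Q^2}\le\beta(d+1)\big(1+\alpha^2+d^{-1/3}\big).$$
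Now use (B.7) with the identity in place of $\Pi$, together with $(1-\alpha)(1+\alpha^2)\le1$. This gives
$$\|M\|_{L^2}\le C\sqrt{nd},\qquad(1-\alpha)\|M\|_{L^2}^2\le n\beta d+Cnd^{5/6}.\tag{B.10}$$

Finally, $\|(I-\Pi)B_1\|_{L^2}^2=1-\alpha$. Hence (B.3) gives $\|(I-\Pi)B\|_{L^2}\le\sqrt{1-\alpha}+\varepsilon$. Splitting the inner product along $\Pi$ and $I-\Pi$, we obtain
$$\big|\mathbb E\langle B,M\rangle\big|\le\|\Pi M\|_{L^2}+\big(\sqrt{1-\alpha}+\varepsilon\big)\|M\|_{L^2}.$$
Here $\varepsilon\|M\|_{L^2}\le Cd^{2/3}\le C\sqrt n\,d^{1/6}$, because $d\le n$. Inserting (B.9) and (B.10) proves (B.6). ∎
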